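# Coresets Independent of the Ambient Dimension for the $L_q$-Closest-Point to Affine Subspaces, $1\le q\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract** The $L_q$-closest-point to a set of affine subspaces minimizes the sum of the $q$-th powers of the distances to them. This paper shows that, for $1\le q\le 2$, the number of subspaces needed to approximate this cost is bounded in terms of their dimension and the accuracy alone. For $q=1$, every finite weighted set of subspaces of dimension at most $d$ in $\mathbb R^N$ has a reweighted subset of size $O((d+1)/\varepsilon^2)$ whose cost is within a factor $1\pm\varepsilon$ of the original at every point. For $\varepsilon\le1/2$, this is optimal up to an absolute constant when $d\ge\varepsilon^{-2}$, and it has the optimal order in $\varepsilon$ for every fixed $d$. For $1<q\le2$ we prove the same bound with an additional factor $\log^3((d+2)/\varepsilon)$. These are existence results, and no running time is claimed.

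**Keywords** $L_q$-closest-point · affine subspaces · coresets · sparsification · mixed volumes

## 1 Introduction / Literature Review

We show that an $L_q$-closest-point problem can be replaced, to any relative accuracy, by one in which the number of subspaces depends neither on their original number nor on the dimension of the surrounding space.

Given affine subspaces $\mathcal S_1,\dots,\mathcal S_k$ of $\mathbb R^N$, each of dimension at most $d$, and weights $w_i\ge0$, consider the cost

$$C_q^{w}(x)=\sum_{i=1}^k w_i\operatorname{dist}(x,\mathcal S_i)^q ,$$

where dist is the Euclidean distance and $1\le q\le2$. Aftab, Hartley and Trumpf [1] minimize the unweighted cost by a generalized Weiszfeld algorithm and apply it to triangulation. Their main interest is $q=1$, because of its robustness to outliers. The same cost defines a median for incomplete data, since a vector with $d$ missing entries is a $d$-dimensional affine subspace.

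An *$\varepsilon$-coreset* is a vector of weights $\tilde w_i\ge0$, vanishing wherever $w_i$ does, such that

$$(1-\varepsilon)\,C_q^{w}(x)\le C_q^{\tilde w}(x)\le(1+\varepsilon)\,C_q^{w}(x)\qquad\text{for all }x\in\mathbb R^N. \tag{1}$$

Its *size* is the number of non-zero weights. Each iteration in [1] solves a least-squares problem in $N$ unknowns involving all $k$ subspaces. We ask how many of these subspaces are needed, and prove that for $q=1$ a coreset of size $O((d+1)/\varepsilon^2)$ always exists.

**Points and hyperplanes.** The two extreme cases have been studied separately. For points, coresets of size independent of $N$ were found by Sohler and Woodruff [21], and size $\varepsilon^{-2}$ up to logarithmic factors is obtained in [6].

For hyperplanes, the problem is that of embedding subspaces of $L_q$ into $\ell_q^m$ by selecting and reweighting coordinates [3]. When $q=1$, Talagrand [22] obtained $O(N\varepsilon^{-2}\log N)$, and Reis and Rothvoss [18] recently obtained $O(N\varepsilon^{-2}\log(1/\varepsilon))$. Our result for $q=1$ contains both extreme cases, without logarithms.

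**General subspaces.** Har-Peled [9] approximates the $L_1$-closest-point to subspaces in fixed ambient dimension. Coresets that also allow several centres are known for lines [16] and axis-parallel subspaces [4], but their size bounds depend on $N$ and $k$. Results on sums of norms [11,15] remove the dependence on $k$ and give $N\varepsilon^{-2}$ up to logarithmic factors.

Gao, Langberg and Schulman [7] give bounds independent of $N$ for a different task, that of approximating the smallest ball meeting all the subspaces. For (1) with $1\le q<2$, we know of no earlier bound independent of both $N$ and $k$, even for lines.

**Method.** We split the cost into a sum of seminorms in at most $2d+1$ variables and a remainder. The remainder is expanded in tensor powers of matrices of small rank, and this removes $N$ from the problem.

For the seminorms we use an idea of Reis and Rothvoss [18], which is to follow the volume of a convex body under random Minkowski additions and subtractions. We combine it with Minkowski's inequality and a fixed-point argument. These avoid logarithmic losses and allow the two parts of the cost to be treated together. Sparsification by repeated partial colouring follows [17,18].

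## 2 $L_q$ Coresets for Points

We first recall why the ambient dimension is harmless when the subspaces are points $p_i$. By Schoenberg's theorem [20], there is a map $\phi$ into a Hilbert space such that

$$\|x-p\|^q=\|\phi(x)-\phi(p)\|^2 .$$

The cost is therefore determined by $\sum w_i$, $\sum w_i\phi(p_i)$ and $\sum w_i\|\phi(p_i)\|^2$. Averages in a Hilbert space can be approximated by sampling, whatever its dimension.

No formula $\operatorname{dist}(x,\mathcal S)^q=\|\phi(x)-\psi(\mathcal S)\|^2$ can hold for lines, because any two points lie on a common line and would have the same image. Some dependence on $d$ is also unavoidable. A coreset for the $d+1$ coordinate hyperplanes of $\mathbb R^{d+1}$ must keep all of them, as evaluation at the basis vectors shows.

## 3 $L_q$ Coresets for Subspaces

In this section we state the results and develop the properties of the distance function on which they rest. The letter $K$ denotes an absolute constant, which may change between occurrences. Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

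**Theorem 1** *Let $q=1$ and $0<\varepsilon<1$. Every finite weighted set of affine subspaces of dimension at most $d$ in $\mathbb R^N$ has an $\varepsilon$-coreset of size at most $K(d+1)/\varepsilon^2$.*

**Theorem 2** *Let $1\le q\le2$ and $0<\varepsilon<1$. Every such set has an $\varepsilon$-coreset of size at most $K(d+1)\varepsilon^{-2}\log^3((d+2)/\varepsilon)$.*

These are proved in sections 4 and 5. Lower bounds are given in section 7.

Since (1) holds everywhere, a minimizer of the coreset cost over any constraint set is optimal for the original cost on that set, up to a factor $(1+\varepsilon)/(1-\varepsilon)$. Without constraints, it suffices to search the affine hull of the retained subspaces, because projection onto this hull increases none of the distances to them. For $q=1$ the hull has dimension $O((d+1)^2/\varepsilon^2)$.

**Orthogonal projection:** Let $P_i$ be the orthogonal projector onto the tangent space of $\mathcal S_i$, and let $M_i=I-P_i$. If $b_i$ is the point of $\mathcal S_i$ nearest to the origin, then $M_ib_i=b_i$ and

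$$\operatorname{dist}(x,\mathcal S_i)=\|M_ix-b_i\|.$$

### 3.1 Splitting the cost function

**Lemma 1** *Let $\mu_i\ge0$ and $\sum\mu_i=1$. There is an affine subspace $U$ of dimension at most $2d$ such that*

$$\operatorname{dist}(x,U)\le2\sum_i\mu_i\operatorname{dist}(x,\mathcal S_i)\qquad\text{for all }x.$$

*Proof.* Place the origin at a minimizer of $C_2^\mu$. The normal equations give $\sum\mu_ib_i=0$. The matrix $\bar P=\sum\mu_iP_i$ is positive semi-definite with trace at most $d$. Hence its eigenvectors with eigenvalue greater than $1/2$ span a space $U$ of dimension at most $2d$.

If $y$ is the component of $x$ orthogonal to $U$, then

$$\tfrac12\|y\|\le\|(I-\bar P)x\|=\Big\|\sum_i\mu_i(M_ix-b_i)\Big\|\le\sum_i\mu_i\operatorname{dist}(x,\mathcal S_i).\qquad\square$$

Keep this origin, and identify $U\times\mathbb R$ with $\mathbb R^n$, where $1\le n\le2d+1$. Define linear maps $B_i(p,\tau)=M_ip-\tau b_i$ on this space. They take values in the range of $M_i$. Writing $x=p+y$ with $p\in U$ and $y\perp U$, and setting $v=(p,1)$, we have

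$$\operatorname{dist}(x,\mathcal S_i)=\|B_iv+M_iy\|,\qquad\|y\|\le2\sum_i\mu_i\operatorname{dist}(x,\mathcal S_i). \tag{2}$$

### 3.2 Expanding the distance

The next lemma separates the variable $y$ from the subspace. Fix an orthogonal projector $P$ of rank at most $d$, and let $M=I-P$. For $a$ in the range of $M$, write

$$\alpha=\|a\|,\qquad\beta=\sqrt{1+\max(1,\alpha^2)},\qquad\omega(a)=\frac{(a,1)}{\sqrt{1+\alpha^2}} .$$

Note that $\max(1,\alpha)\le\beta\le\alpha+\sqrt2$.

**Lemma 2** *Let $1\le q\le2$. There are numbers $0\le c_\ell\le\ell^{-3/2}$ depending only on $q$ and $\ell$, a scalar $R_0(a)$, and self-adjoint operators $R_\ell(a)$ on the symmetric $\ell$-tensors over $\mathbb R^{N+1}$, with the following properties.*

1. *For every unit vector $y$, with $z=(y,1)/\sqrt2$,*
$$\|a+My\|^q-\|a\|^q=R_0(a)-\sum_{\ell\ge1}c_\ell\,\langle z^{\otimes\ell},R_\ell(a)z^{\otimes\ell}\rangle .$$
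2. *For $\ell\ge0$, the rank of $R_\ell(a)$ is at most $(\ell+1)^{d+1}$, and $\|R_\ell(a)\|\le3\beta^{q-1}$.*
3. *If $q=1$, then $\|R_\ell(a)-R_\ell(a')\|\le K(\ell+1)\|\omega(a)-\omega(a')\|$ for $\ell\ge0$.*

*Proof.* Define

$$T=\frac2{\beta^2}\begin{pmatrix}P&-a\\-a^{\mathsf T}&(1-\alpha^2)_+\end{pmatrix}.$$

Since $Ma=a$ and $\|y\|=1$,

$$\|a+My\|^2=1+\alpha^2+2\langle a,y\rangle-\|Py\|^2=\beta^2\big(1-\langle z,Tz\rangle\big). \tag{3}$$

The block matrix in the definition of $T$ is the direct sum of $P$ and a block acting on the span of $(a,0)$ and $(0,1)$. The eigenvalues of the latter belong to $\{1,-\alpha^2\}$ if $\alpha\le1$, and to $\{\alpha,-\alpha\}$ if $\alpha\ge1$. Consequently,

$$\operatorname{rank}T\le d+2,\qquad\|T\|\le1,\qquad\|\beta T\|\le2 .$$

For $|t|\le1$ we have $(1-t)^{q/2}=1-\sum_{\ell\ge1}c_\ell t^\ell$, where

$$0\le c_\ell=\frac q{2\ell}\prod_{j=1}^{\ell-1}\Big(1-\frac q{2j}\Big)\le\ell^{-3/2}.$$

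Set $R_0=\beta^q-\alpha^q$, and let $R_\ell$ be the restriction of $\beta^qT^{\otimes\ell}$ to symmetric tensors. Property 1 follows from (3).

The rank of $R_\ell$ is at most the number of monomials of degree $\ell$ in $d+2$ variables, which is at most $(\ell+1)^{d+1}$. Also $\|R_\ell\|\le2\beta^{q-1}$ for $\ell\ge1$, and $0\le R_0\le q\beta^{q-1}(\beta-\alpha)\le3\beta^{q-1}$. This proves property 2.

For property 3, write $\omega(a)=(\omega_1,\omega_0)$, where $0<\omega_0\le1$ is the last coordinate. Then

$$\frac1\beta=\min\Big(\omega_0,\frac1{\sqrt2}\Big),\qquad\frac a\beta=\omega_1\min\Big(1,\frac1{\sqrt2\,\omega_0}\Big),$$

$$(1-\alpha^2)_+=(2-\omega_0^{-2})_+,\qquad\beta-\alpha=\frac{\omega_0}{1+\|\omega_1\|}+(\sqrt2-\omega_0^{-1})_+ .$$

These are bounded Lipschitz functions of $\omega(a)$, with absolute constants. The same is therefore true of $R_0$, $\beta T$ and $T$. Changing the factors of $(\beta T)\otimes T^{\otimes(\ell-1)}$ one at a time, and using $\|T\|\le1$, gives property 3. $\square$

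### 3.3 Random sums

**Lemma 3** *Let $g_i$ be independent standard Gaussian variables, or independent uniform signs. For $j=1,\dots,L$, let $(R_{ij})_i$ be a finite family of symmetric matrices of rank at most $r$, where $r\ge1$. If $\sum_i\|R_{ij}\|^2\le\sigma^2$ for every $j$, then*

$$\mathbb E\max_{j\le L}\Big\|\sum_ig_iR_{ij}\Big\|\le K\sigma\sqrt{\log(2Lr)} .$$

*Proof.* The absolute value of the trace of a product of these matrices is at most $r$ times the product of their norms. All mixed moments of the $g_i$ are non-negative. Expanding the power therefore gives, for every integer $p\ge1$,

$$\mathbb E\operatorname{tr}\Big(\sum_ig_iR_{ij}\Big)^{2p}\le r\,\mathbb E\Big(\sum_ig_i\|R_{ij}\|\Big)^{2p}\le r(2p)^p\sigma^{2p}.$$

The expected maximum is thus at most $(Lr)^{1/(2p)}\sqrt{2p}\,\sigma$. Take $p=\lceil\log(2Lr)\rceil$. $\square$

The size of the matrices does not appear in this bound. Together with Lemma 2, it leads to the following estimate, whose proof is deferred to section 6.

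**Lemma 4** *Let $n\ge1$, let $B_i$ be linear maps from $\mathbb R^n$ into the range of $M_i$, and let $w\in\mathbb R^k$. For a standard Gaussian vector $g$, define*

$$\Xi(g)=\sup_{v\in\mathbb R^n,\ \|y\|=1}\Big|\sum_ig_iw_i\big(\|B_iv+M_iy\|-\|B_iv\|\big)\Big| .$$

*Then $\mathbb E\,\Xi(g)\le K\sqrt{n+d}\,\|w\|$.*

By homogeneity, the sum in this definition has absolute value at most $\Xi(g)\|y\|$ for all $v$ and $y$.

## 4 Sparsification

In this section we prove Theorem 1. We first give a general condition under which a sum of non-negative functions has a small coreset. We then verify it for seminorms, and finally for distances to subspaces.

Let $f_1,\dots,f_k$ be non-negative functions on an arbitrary set $\Omega$. Consider the closed convex cone

$$\mathcal P=\Big\{s\in\mathbb R^k:\sum_is_if_i\ge0\text{ on }\Omega\Big\},$$

and let $\rho(g)=\operatorname{dist}(g,\mathcal P)$. Increasing a coordinate preserves membership of $\mathcal P$. Hence there is a vector $u\ge0$ with $\|u\|=\rho(g)$ and $g+u\in\mathcal P$, which we call the *correction* of $g$. Define the *defect* of the family by

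$$\Delta(f_1,\dots,f_k)=\mathbb E\,\rho(g),$$

where $g$ is standard Gaussian. Functions that vanish identically do not affect it.

**Theorem 3** *Let $A\ge1$, and suppose that $\Delta(t_1f_1,\dots,t_kf_k)\le\sqrt A$ for all $t\in[0,\infty)^k$. Then for $0<\varepsilon<1$ there are $\lambda_i\ge0$, at most $KA/\varepsilon^2$ of them non-zero, such that*

$$(1-\varepsilon)\sum_if_i\le\sum_i\lambda_if_i\le(1+\varepsilon)\sum_if_i\qquad\text{on }\Omega.$$

*Proof.* The hypothesis is inherited by reweighted subfamilies. We show how to remove a tenth of the terms from such a family $f_1,\dots,f_m$ with $m\ge17$.

Let $\gamma$ be standard Gaussian measure on $\mathbb R^m$, and set

$$\eta=80\sqrt{A/m},\qquad\mathcal N=\Big\{\nu\in[0,\infty)^m:\sum_i\nu_i\le m/400\Big\}.$$

For $t\in[0,1]^m$ and $\nu\in\mathcal N$, define the closed symmetric convex set

$$G(t,\nu)=\Big\{g:\Big|\sum_ig_it_if_i\Big|\le\eta\sum_i(1+\nu_i)t_if_i\text{ on }\Omega\Big\}.$$

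*Step 1: for every $t$, some $\nu\in\mathcal N$ has $\gamma(G(t,\nu))\ge e^{-m/16}$.* Let $u$ be the sum of the corrections of $g$ and $-g$ for the family $(t_if_i)$. Then $|\sum g_it_if_i|\le\sum u_it_if_i$. By Markov's inequality, $\|u\|\le4\sqrt A$ with probability at least $1/2$. In that event, the integers $\nu_i=\lfloor u_i/\eta\rfloor$ satisfy

$$\sum_i\nu_i\le\sum_i\nu_i^2\le16A/\eta^2=m/400,$$

and $g\in G(t,\nu)$.

For $0<\theta<1$, the number of integer points of $\mathcal N$ is at most $\theta^{-m/400}(1-\theta)^{-m}$. With $\theta=1/400$ this is at most $e^{m/50}$. One of these points therefore has $\gamma(G(t,\nu))\ge\frac12e^{-m/50}\ge e^{-m/16}$.

*Step 2: a fixed point.* Large values of $\nu_i$ would spoil a relative error bound, so we damp the corresponding terms. Put $t_i(\nu)=\min(1,2/(1+\nu_i))$ and

$$\Gamma(\nu)=\{\nu'\in\mathcal N:\gamma(G(t(\nu),\nu'))\ge e^{-m/16}\}.$$

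This set is non-empty by Step 1. It is convex because $\gamma$ is log-concave and the inequalities defining $G$ are jointly convex in $(g,\nu')$. These inequalities are also closed in $(t,\nu',g)$, so Fatou's lemma shows that $\gamma(G(t,\nu'))$ is upper semicontinuous. Hence $\Gamma$ has closed graph.

Kakutani's theorem [12] states that a set-valued self-map of a non-empty compact convex set in $\mathbb R^m$, with closed graph and non-empty convex values, has a fixed point. Choose $\nu\in\Gamma(\nu)$, and write $t=t(\nu)$ and $G=G(t,\nu)$. Then $\gamma(G)\ge e^{-m/16}$, at most $m/400$ of the $t_i$ differ from 1, and

$$\Big|\sum_ig_it_if_i\Big|\le2\eta\sum_if_i\qquad\text{for all }g\in G. \tag{4}$$

*Step 3: partial colouring.* We use the pigeonhole argument of [8]. Symmetry gives $\gamma(G+z)\ge e^{-\|z\|^2/2}\gamma(G)$. Thus some point belongs to at least $2^me^{-3m/32}$ of the sets $G+s/4$, where $s\in\{-1,1\}^m$.

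By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ sign vectors. Two of the sign vectors just found, say $s$ and $s'$, must therefore differ in more than $m/4$ places. The vector $\chi=(s-s')/2$ belongs to $4G\cap\{-1,0,1\}^m$. After changing its sign if necessary, more than $m/8$ of its entries equal $-1$.

Multiply $f_i$ by $1+\chi_it_i\ge0$. At least $m/8-m/400>m/10$ terms disappear. By (4), the relative change in the sum is at most $8\eta=640\sqrt{A/m}$.

*Step 4: iteration.* Repeat while $m>KA/\varepsilon^2$. The successive values of $m$ decrease geometrically, so the relative changes add up to at most $\varepsilon/2$ if $K$ is large enough. The accumulated factor lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. $\square$

### 4.1 The defect of seminorms

We use the following facts from [19]. For non-empty compact convex sets $Z_i\subset\mathbb R^n$, the volume of $\sum u_iZ_i$ is a homogeneous polynomial of degree $n$ in $u\ge0$, with non-negative coefficients. The coefficient of $t$ in $\operatorname{vol}(Q+tZ)$ is

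$$nV(Q,Z)=\int h_Z\,dS_Q .$$

Here $h_Z$ is the support function of $Z$, and $S_Q$ is the non-negative surface area measure of $Q$. For a full-dimensional polytope, $S_Q$ assigns the area of each facet to its outer unit normal. The mixed volume $V(Q,Z)$ is continuous in $Q$, and Minkowski's inequality states that

$$V(Q,Z)^n\ge\operatorname{vol}(Q)^{n-1}\operatorname{vol}(Z). \tag{5}$$

Write $Q\ominus Z=\{x:x+Z\subset Q\}$. The next inequality is classical, and its use in sparsification comes from [18].

**Lemma 5** *If $Q$ and $Z$ are compact and convex and $0\in Z$, then*

$$\operatorname{vol}(Q+Z)+\operatorname{vol}(Q\ominus Z)\ge2\operatorname{vol}(Q).$$

*Proof.* We may assume $\operatorname{vol}(Q)>0$. Since $\operatorname{vol}(Q+Z)\ge\operatorname{vol}(Q)+nV(Q,Z)$, it suffices to show that $\operatorname{vol}(Q\ominus Z)\ge\operatorname{vol}(Q)-nV(Q,Z)$. By approximation from inside, we may take $Q$ to be a polytope.

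For each facet $F$, with outer unit normal $e_F$, choose $z_F\in Z$ maximizing $\langle e_F,\cdot\rangle$. Let $x\in Q\setminus(Q\ominus Z)$, and let $t<1$ be the largest number with $x+tZ\subset Q$. The constraint of some facet $F$ is tight, so $x+tz_F\in F$.

Thus $Q\setminus(Q\ominus Z)$ is covered by the prisms $F-[0,1]z_F$. Their volumes add up to $\sum_F\operatorname{area}(F)h_Z(e_F)=nV(Q,Z)$. $\square$

**Theorem 4** *Any seminorms $h_1,\dots,h_k$ on $\mathbb R^n$ satisfy $\Delta(h_1,\dots,h_k)\le3\sqrt n$.*

*Proof.* If all the seminorms vanish, there is nothing to prove. Otherwise factor out their common kernel, which can only reduce $n$. Each $h_i$ is then the support function of an origin-symmetric compact convex set $Z_i$, and $\sum Z_i$ has positive volume.

Choose $u\ge0$ to maximize

$$\log\operatorname{vol}\Big(\sum_iu_iZ_i\Big)-\tfrac12\|u\|^2,$$

and put $Q_0=\sum u_iZ_i$. The optimality conditions give

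$$u_i=nV(Q_0,Z_i)/\operatorname{vol}(Q_0). \tag{6}$$

Equality holds also when $u_i=0$, because mixed volumes are non-negative. Multiplying by $u_i$ and summing gives $\|u\|^2=n$.

For a standard Gaussian vector $g$, define successively

$$Q_i=\begin{cases}Q_{i-1}+g_iZ_i&\text{if }g_i\ge0,\\Q_{i-1}\ominus|g_i|Z_i&\text{if }g_i<0.\end{cases}$$

An empty set remains empty. Conditional on $Q_{i-1}$ and $|g_i|$, the two cases are equally likely. Lemma 5 therefore gives $\mathbb E\operatorname{vol}(Q_k)\ge\operatorname{vol}(Q_0)$.

Suppose that $Q_k$ is non-empty. It is symmetric and convex, so it contains the origin. Since $(Q\ominus Z)+Z\subset Q$, we obtain

$$0\le h_{Q_k}\le\sum_i(u_i+g_i)h_i .$$

In particular, $g+u\in\mathcal P$. Integrating against $S_{Q_0}$ and using (5) and (6) also gives

$$\frac{\operatorname{vol}(Q_k)}{\operatorname{vol}(Q_0)}\le\Big(\frac{V(Q_0,Q_k)}{\operatorname{vol}(Q_0)}\Big)^n\le\Big(1+\frac{\langle g,u\rangle}n\Big)^n\le e^{\langle g,u\rangle}.$$

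By the Cauchy–Schwarz inequality,

$$1\le\mathbb E\big[e^{\langle g,u\rangle}\mathbf 1_{\{g+u\in\mathcal P\}}\big]\le e^n\Pr[g+u\in\mathcal P]^{1/2}.$$

Hence $\Pr[\rho(g)\le\sqrt n]\ge e^{-2n}$. The function $\rho$ is 1-Lipschitz, so Gaussian concentration gives $\Pr[\rho\le\Delta-r]\le e^{-r^2/2}$ for $r\ge0$. Comparing these bounds yields $\Delta\le3\sqrt n$. $\square$

Theorems 3 and 4 show that any sum of seminorms on $\mathbb R^n$ can be approximated with $O(n/\varepsilon^2)$ reweighted terms. This should be regarded as a sharpening of [18]. Applied directly to our problem it gives $O(N/\varepsilon^2)$, and it remains to replace $N$ by $d+1$.

### 4.2 The defect of distances to subspaces

*Proof of Theorem 1.* Let $f_i=w_i\operatorname{dist}(\cdot,\mathcal S_i)$, where $w\ge0$ is an arbitrary non-zero vector. By Theorem 3, it suffices to show that $\Delta(f_1,\dots,f_k)\le K\sqrt{d+1}$.

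Apply Lemma 1 with the squared weights $\mu_i=w_i^2/\|w\|^2$. In the notation of (2),

$$\|y\|\le\frac2{\|w\|^2}\sum_iw_if_i(x). \tag{7}$$

We move a Gaussian vector $g$ into the cone of the $f_i$ as follows.

1. **The seminorms.** Let $u$ be the correction of $g$ for $h_i(v)=w_i\|B_iv\|$. Then $\sum(g_i+u_i)h_i\ge0$, and $\mathbb E\|u\|\le3\sqrt n$ by Theorem 4.

2. **The remainder.** We have $|f_i(x)-h_i(v)|\le w_i\|y\|$. With $\Xi$ as in Lemma 4, it follows that
$$\sum_i(g_i+u_i)f_i(x)\ge\sum_i(g_i+u_i)\big(f_i(x)-h_i(v)\big)\ge-\big(\Xi(g)+\|u\|\|w\|\big)\|y\| .$$

3. **Absorbing the remainder.** Put $u'=2\big(\Xi(g)+\|u\|\|w\|\big)w/\|w\|^2$. By (7), $\sum(g_i+u_i+u_i')f_i\ge0$ on all of $\mathbb R^N$.

Consequently $\rho(g)\le3\|u\|+2\,\Xi(g)/\|w\|$. Taking expectations, and using Lemma 4 and $n\le2d+1$, gives the required bound. $\square$

## 5 Random Halving

The volume argument uses homogeneity of degree one, so it applies only to $q=1$. For $1\le q\le2$ we use independent signs instead, at the price of logarithmic factors. The treatment of the seminorms follows the method of Lewis weights [14,3,11,15].

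Consider $m\ge2$ subspaces with positive weights, normalized so that $\sum w_i=1$. Apply Lemma 1 with $\mu=w$, and define

$$\|v\|_*=\Big(\sum_iw_i\|B_iv\|^q\Big)^{1/q}.$$

Factor out the kernel of this seminorm. The remaining dimension $n'$ is at most $\bar n=2d+1$.

If $n'\ge1$, choose a square matrix $X$ maximizing $\det X$ subject to $\sum w_i\|B_iX\|_F^q=n'$, where $\|\cdot\|_F$ is the Frobenius norm. Change variables so that $X=I$. Set $\tau_i=w_i\|B_i\|_F^q$ and $D_i=B_i/\|B_i\|_F$, with $D_i=0$ if $B_i=0$. The Lagrange condition says that $\sum\tau_iD_i^{\mathsf T}D_i$ is a multiple of the identity, and taking traces determines the multiple. Thus

$$w_i\|B_iv\|^q=\tau_i\|D_iv\|^q,\qquad\sum_i\tau_i=n',\qquad\sum_i\tau_iD_i^{\mathsf T}D_i=I. \tag{8}$$

If $n'=0$, set all $\tau_i$ and $D_i$ to zero.

**Algorithm 1.** *One halving step.*

1. *Let $J=\{i:\tau_i\le4\bar n/m\text{ and }w_i\le4/m\}$, so that $|J|\ge m/2$.*
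2. *Draw independent uniform signs $s_i$ for $i\in J$. Reverse all of them if fewer than half are negative.*
3. *Replace $w_i$ by $(1+s_i)w_i$ for $i\in J$.*

This removes at least a quarter of the subspaces. The reversal does not affect the absolute error, so we ignore it in the analysis.

*Proof of Theorem 2.* Where $C_q^w(x)=0$, the new cost also vanishes. Otherwise, divide the pair $(v,y)$ in (2) by $3C_q^w(x)^{1/q}$. Jensen's inequality gives $\|y\|\le2/3$ for the rescaled pair, and the triangle inequality gives $\|v\|_*\le1$. The relative error of one step is therefore at most $9(E_1+E_2)$, where

$$E_1=\sup_{\|v\|_*\le1}\Big|\sum_{i\in J}s_i\tau_i\|D_iv\|^q\Big|,$$

$$E_2=\sup_{\|v\|_*\le1,\ \|y\|\le1}\Big|\sum_{i\in J}s_iw_i\big(\|B_iv+M_iy\|^q-\|B_iv\|^q\big)\Big| .$$

*The term $E_1$.* Let $\|v\|_\infty=\max_i\|D_iv\|$ and $\mathcal B=\{v:\|v\|_*\le1\}$. By (8),

$$\|v\|_\infty^2\le\|v\|^2\le\|v\|_\infty^{2-q}\|v\|_*^q. \tag{9}$$

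In particular, $\|v\|_\infty\le1$ on $\mathcal B$.

For a standard Gaussian vector $\xi$, concentration and $\|D_i\|_F\le1$ give $\mathbb E\|\xi\|_\infty\le K\sqrt{\log m}$. The dual Sudakov inequality [13] states that a Euclidean ball of radius $R$ can be covered by $\exp(KR^2(\mathbb E\|\xi\|_\infty)^2/t^2)$ balls of radius $t$ in the norm $\|\cdot\|_\infty$.

By (9), a subset of $\mathcal B$ with $\|\cdot\|_\infty$-diameter at most $t$ has Euclidean diameter at most $2t^{1-q/2}$. It can therefore be divided into $\exp(Kt^{-q}\log m)$ sets with $\|\cdot\|_\infty$-diameter at most $t/2$. Start at $t=2$ and sum the geometric series of exponents. This shows that, for $0<t\le2$, the set $\mathcal B$ has a $t$-net in $\|\cdot\|_\infty$ of size at most $\exp(Kt^{-q}\log m)$.

For $r,r'\ge0$ we have $(r^q-r'^q)^2\le2(r^q+r'^q)|r-r'|^q$. Hence, for $v,v'\in\mathcal B$,

$$\sum_{i\in J}\tau_i^2\big(\|D_iv\|^q-\|D_iv'\|^q\big)^2\le\frac{16\bar n}m\|v-v'\|_\infty^q .$$

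The vectors $(\tau_i\|D_iv\|^q)_{i\in J}$ thus form a set that contains zero and has diameter at most $8\sqrt{\bar n/m}$. At radius $\theta\sqrt{\bar n/m}$, the logarithm of its covering number is at most $K\theta^{-2}\log m$.

Apply Dudley's entropy bound [13] down to $\theta=1/m$, and bound the remaining increment using $\|s\|\le\sqrt m$. This gives

$$\mathbb E E_1\le K\sqrt{\frac{\bar n}m}\Big(\frac1{\sqrt m}+\int_{1/m}^8\frac{\sqrt{\log m}}\theta\,d\theta\Big)\le K\sqrt{\frac{\bar n}m}\,\log^{3/2}m .$$

*The term $E_2$.* Write $y=\sigma e$ with $\|e\|=1$. Restrict $\sigma$ to $\{1/m,2/m,\dots,1\}$, and $v$ to a $1/m$-net of $\mathcal B$ in $\|\cdot\|_*$. The net can be chosen so that there are at most $m(3m)^{\bar n}$ pairs $(v,\sigma)$. By Hölder's inequality, the restriction changes the supremum by at most $K/m$.

For each pair, apply Lemma 2 to $a_i=B_iv/\sigma$ and the unit vector $e$. The coefficients of order $\ell$ are the operators $w_i\sigma^qR_\ell(a_i)$. Since $\sigma\le1\le\beta_i$ and $2q-2\le q$, the sum of their squared norms is at most

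$$9\sum_{i\in J}w_i^2\sigma^{2q}\beta_i^{2q-2}\le\frac{36}m\sum_iw_i(\sigma\beta_i)^q\le\frac Km .$$

The last step uses $\sigma\beta_i\le\|B_iv\|+\sqrt2$. Apply Lemma 3 to each order and sum, with $c_0=1$. We obtain

$$\mathbb E E_2\le\frac Km+K\sum_{\ell\ge0}c_\ell\sqrt{\frac{\bar n\,(\log m+\log(\ell+2))}m}\le K\sqrt{\frac{\bar n\log m}m}.$$

Some choice of signs therefore has relative error at most $K\sqrt{\bar n/m}\,\log^{3/2}m$. Repeat the step while $m>K'\bar n\varepsilon^{-2}\log^3(2\bar n/\varepsilon)$, where $K'$ is a large absolute constant. In this range the error bounds grow at least geometrically as $m$ decreases, and their sum is at most $\varepsilon/2$. The conclusion follows as in Step 4 of Theorem 3. $\square$

## 6 Bounding the Remainder

We now prove Lemma 4. A single fine net, as in section 5, would cost a logarithm. We avoid it by using nets at all scales.

*Proof of Lemma 4.* We may assume $\|w\|=1$. Define a pseudometric on $\mathbb R^n$ by

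$$\delta(v,v')^2=\sum_iw_i^2\|\omega(B_iv)-\omega(B_iv')\|^2 .$$

*Nets.* Choose an index $i$ with probability $w_i^2$, and independently a standard Gaussian vector $\xi\in\mathbb R^{N+1}$. Associate with $v$ the event

$$H_v=\{(i,\xi):\langle\xi,(B_iv,1)\rangle>0\}.$$

Two unit vectors at angle $\theta$ have squared distance at most $2\theta$, and $\xi^\perp$ separates them with probability $\theta/\pi$. Therefore

$$\delta(v,v')^2\le2\pi\Pr[H_v\mathbin\triangle H_{v'}].$$

The sets $H_v$ are positivity sets of functions in a vector space of dimension at most $n+1$, so their VC dimension is at most $n+1$. By Haussler's theorem [10], such a class has, for $0<\eta\le1$, an $\eta$-net of size at most $(K/\eta)^{n+1}$ with respect to the probability of symmetric difference. Hence for every $j\ge1$ there is a $2^{-j}$-net $\mathcal V_j$ of $(\mathbb R^n,\delta)$ with

$$\log|\mathcal V_j|\le Knj .$$

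*A single order.* Fix $\ell\ge0$. Let $R_{i\ell}$ be the operator of Lemma 2 for $P_i$ and $q=1$, and set

$$Y_\ell(v)=\sum_ig_iw_iR_{i\ell}(B_iv).$$

Let $v_j$ be a nearest point to $v$ in $\mathcal V_j$, and put $j_0=\lceil\log_2(\ell+2)\rceil$. By property 3 of Lemma 2, $Y_\ell(v_j)\to Y_\ell(v)$. Thus

$$Y_\ell(v)=Y_\ell(v_{j_0})+\sum_{j>j_0}\big(Y_\ell(v_j)-Y_\ell(v_{j-1})\big).$$

Each term is a Gaussian sum whose coefficients have rank at most $2(\ell+1)^{d+1}$. The logarithm of this rank bound is at most $K(d+1)j_0$.

For the first term, Lemma 3 applies with $\sigma=3$ and $L=|\mathcal V_{j_0}|$. For the term indexed by $j$, we have $\delta(v_j,v_{j-1})\le3\cdot2^{-j}$. By property 3, Lemma 3 then applies with $\sigma=K(\ell+1)2^{-j}$ and $L\le|\mathcal V_j||\mathcal V_{j-1}|$. It follows that

$$\mathbb E\sup_v\|Y_\ell(v)\|\le K\sqrt{n+d}\,\Big(\sqrt{j_0}+(\ell+1)\sum_{j>j_0}2^{-j}\sqrt j\Big)\le K\sqrt{(n+d)\log(\ell+2)} .$$

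*Summing the orders.* The tensors $z^{\otimes\ell}$ in Lemma 2 have norm one and do not depend on $i$. Consequently,

$$\Xi(g)\le\sup_v|Y_0(v)|+\sum_{\ell\ge1}\ell^{-3/2}\sup_v\|Y_\ell(v)\| .$$

Since $\sum\ell^{-3/2}\sqrt{\log(\ell+2)}$ converges, the lemma follows. $\square$

## 7 Lower Bounds

The following examples are variants of known lower bounds for point coresets [5] and cut sparsifiers [2]. We include short proofs to make the range of optimality explicit.

**Theorem 5** *Let $1\le q\le2$ and $0<\varepsilon\le1/2$.*

1. *There is a set of points for which every $\varepsilon$-coreset has size at least $1/(36\varepsilon^2)$.*
2. *Let $d\ge1$ and $r=\lfloor(d+1)/2\rfloor$. There is a set of subspaces of dimension at most $d$ for which every $\varepsilon$-coreset has size at least $\min\{r^2/8,\ r/(512\varepsilon^2)\}$.*

*Proof.* In both examples the original weights equal one, and $m$ denotes the size of a coreset.

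**Points.** Take the basis vectors $e_1,\dots,e_k$ of $\mathbb R^k$. We may assume $m\le\varepsilon^{-2}$. Let $\sigma=m^{-1/2}$, and let $x$ be $\sigma$ times the sum of the retained vectors.

Each discarded point is at distance $\sqrt2$ from both $x$ and $-x$. Hence, if $k$ is large enough in terms of $\varepsilon$, the ratio of the original costs at $x$ and $-x$ is at least $1-\varepsilon$. Computing the same ratio for the coreset, and using (1), gives

$$1-3\varepsilon\le\frac{(1-\varepsilon)^2}{1+\varepsilon}\le\Big(\frac{1-\sigma}{1+\sigma}\Big)^{q/2}\le1-\frac\sigma2 .$$

Thus $\sigma\le6\varepsilon$.

**Hyperplanes.** Take the $r^2$ hyperplanes $x_i=y_j$ in $\mathbb R^r\times\mathbb R^r$. Arrange the coreset weights in a matrix $W$, and put $E_{ij}=W_{ij}-1$.

For sign vectors $x$ and $y$, the $q$-th power of the distance from $(x,y)$ to the hyperplane $(i,j)$ is a fixed multiple of $1-x_iy_j$. Applying (1) at $(x,y)$ and $(-x,y)$ gives $|x^{\mathsf T}Ey|\le\varepsilon r^2$. Maximize over $x$ and average over $y$. Khintchine's inequality, in the form $\mathbb E|\langle a,y\rangle|\ge\|a\|/2$, shows that the rows of $E$ satisfy

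$$\sum_i\|E_i\|\le2\varepsilon r^2 .$$

Evaluation at $(e_i,0)$ shows that each row of $W$ has sum at least $r/2$. Suppose that $m\le r^2/8$. At least half the rows of $W$ have at most $p=2m/r\le r/4$ non-zero entries. In each such row, the corresponding entries of $E$ add up to at least $r/4$, so $\|E_i\|\ge r/(4\sqrt p)$. Hence $r^2/(8\sqrt p)\le2\varepsilon r^2$, which gives $m\ge r/(512\varepsilon^2)$. $\square$

When $d\ge\varepsilon^{-2}$, the second bound is at least $d/(1024\varepsilon^2)$, and matches Theorem 1 up to an absolute constant. The first shows that the order $\varepsilon^{-2}$ is necessary for every fixed $d$.

## 8 Conclusion

The $L_1$ cost of any finite set of affine subspaces of dimension at most $d$ can be approximated everywhere, to relative error $\varepsilon$, using $O((d+1)/\varepsilon^2)$ of them. Neither their number nor the ambient dimension enters the bound. For $1<q\le2$ the same holds with an additional factor $\log^3((d+2)/\varepsilon)$.

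Three questions are not answered here. We have not determined the joint dependence on $d$ and $\varepsilon$ when $1\ll d\ll\varepsilon^{-2}$. We have not removed the logarithmic factors for $q>1$. Finally, the proof of Theorem 1 uses a fixed-point theorem and a pigeonhole argument: can a coreset of that size be found in polynomial time?
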